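\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IG}{\mathbb{G}}
\newcommand{\IT}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Amb}{\operatorname{Amb}}

\begin{document}
\title{Limits of the Cure for Raster Grid Pathology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
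Blind ptychography recovers an unknown object and an unknown probe from overlapping diffraction patterns. A regular raster scan leaves periodic ambiguities. Fannjiang showed that a separable perturbation removes them if it passes a short test made of overlap inequalities and greatest common divisors. We ask how far such a test can be extended. As in that work, the probe and the object are nonvanishing and each exit wave is taken to be known up to a constant phase. First, deciding whether a scan leaves only the inherent ambiguities is PSPACE-complete when the sizes and shifts are written in binary. Second, every finite abelian group is the group of ambiguities of some scan, modulo the inherent ones, so a scan can determine all moduli and still admit isolated false solutions. Both results hold for raster scans with staggered, unevenly spaced rows in which two positions are moved diagonally by one pixel. The overlap ratio can be kept at $50\%$ or more outside a vanishing fraction of the rows, but the construction needs very thin overlaps in those rows. As a by-product, the two-dimensional Fine--Wilf problem with binary input is PSPACE-complete.
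\end{abstract}

\maketitle

\section{Introduction}

Ptychography images an extended object by moving a localized coherent illumination, the probe, across it and recording a diffraction pattern at each position. In blind ptychography the probe is unknown as well, and the choice of positions becomes delicate. On a regular raster, any periodic factor can be traded between the probe and the object. This is the raster grid pathology \cite{Thibault}.

Fannjiang \cite{F} described the ambiguities of the raster scan and gave a cure. Consider the separable perturbation $\bt_{kl}=\tau(k,l)+(\delta^1_k,\delta^2_l)$. By \cite[Theorem 5.5]{F}, only the unavoidable ambiguities remain if, in each direction, the second differences $2\delta^i_{k+1}-\delta^i_k-\delta^i_{k+2}$ are coprime over a set of places where the overlap is roughly $50\%$ or more and some smallness inequalities hold. Fannjiang and Chen \cite{FC} gave further sufficient conditions, covering a wider class of mixing schemes, and an example showing the need for $50\%$ overlap in perturbed raster scans. Bendory, Edidin and Eldar \cite{BEE} determined the ambiguities of generic signals for regular scans in one dimension.

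The criterion of \cite{F} reads only the scan positions. It can be checked in time polynomial in the number of their digits, however many pixels the probe has. The conclusion of \cite{F} asks whether the analysis extends to other scan patterns. The best outcome would be an equally short test that is necessary and sufficient for every scan. We show that there is no such test unless $\mathrm{P}=\mathrm{PSPACE}$.

To be precise, we fix some notation. An interval $[k,l]$ is always a set of integers. The object $f$ is defined on $\IZ_n^2=[0,n-1]^2$ and the probe $\mu$ on $\cM=[0,m-1]^2$, where $2\le m<n$. Neither vanishes at any pixel. A \emph{scan} is a set $\cT$ of shifts whose blocks $\cM+\bt$ cover $\IZ_n^2$ under the periodic boundary condition. Following \cite{F}, we study the estimates $\nu,g$ that reproduce every exit wave up to a block phase $\theta_\bt$:
\begin{equation}\label{local}
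\nu(\bn)g(\bn+\bt)=e^{\im\theta_\bt}\mu(\bn)f(\bn+\bt),\qquad \bn\in\cM,\quad \bt\in\cT .
\end{equation}
Every such pair has the same diffraction patterns as $\mu,f$. The converse is the local uniqueness theorem \cite[Theorem 3.3]{FC}, which holds with high probability for random probes under additional hypotheses. All our statements concern \eqref{local}, with no prior information on the probe.

Put $a=\ln(\mu/\nu)$ and $h=\ln(g/f)$, with values in $\IG=\IC/2\pi\im\IZ$, and let $\IT=\im\IR/2\pi\im\IZ$ be the subgroup of imaginary elements. Then \eqref{local} reads
\begin{equation}\label{amb}
h(\bn+\bt)=a(\bn)+\im\theta_\bt,\qquad \bn\in\cM,\quad\bt\in\cT .
\end{equation}
The solutions of \eqref{amb} form a group that does not depend on $\mu$ or $f$. A solution is \emph{inherent} if $a$ on $\cM$ and $h$ on $[0,n-1]^2$ both have the form $\mathrm{const}+\im\br\cdot\bn$ with the same $\br\in\IR^2$. These solutions represent the scaling factor and the affine phase. The \emph{ambiguity group} $\Amb(\cT)$ is the group of solutions modulo the inherent ones. Borrowing a term from \cite{FC}, we call $\cT$ \emph{complete} if $\Amb(\cT)$ is trivial.

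Suppose the block of $\bt'$ lies at the relative position $\bd$ from the block of $\bt$, that is, $\bt'\equiv\bt+\bd \bmod n$. Eliminating $h$ gives
\begin{equation}\label{drift}
a(\bn+\bd)-a(\bn)=\im(\theta_{\bt'}-\theta_\bt),\qquad \bn,\ \bn+\bd\in\cM .
\end{equation}
We call the left side the \emph{drift}. A pair $(a,\theta)$ extends to a solution of \eqref{amb} exactly when \eqref{drift} holds on every overlap.

\subsection{Our contribution}

We introduce staggered raster scans. They consist of evenly sampled rows with varying offsets and spacings, in which two positions are moved by $(1,1)$. Their second differences generate $\IZ^2$, so they satisfy the vector form of the coprimality condition. We show that their ambiguity groups can nevertheless be prescribed with great freedom (Theorem \ref{thm:main}). This has two consequences.

First, every finite abelian group is the ambiguity group of such a scan (Theorem \ref{thm:finite}). For these scans the moduli are determined up to scale and the linearized equations have only the inherent solutions, yet there can be any given number of false solutions. To our knowledge, ambiguities of this kind have not been reported for nonvanishing objects.

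Second, deciding completeness is PSPACE-complete when $n$, $m$ and $\cT$ are given in binary (Theorem \ref{thm:pspace}). Hence, unless $\mathrm{NP}=\mathrm{PSPACE}$, no system of sufficient conditions with witnesses checkable in polynomial time captures all complete scans. Completeness can be decided in time polynomial in $m$ and $|\cT|$ by working pixel by pixel. Under the exponential time hypothesis, some power of $m$ is unavoidable.

Both results hold for scans in which all but a fraction $O(1/\log m)$ of the rows have overlap ratio at least $2/3$ horizontally and $1/2$ vertically. The remaining rows have overlaps as thin as one pixel, and the proofs depend on this. In particular, our scans are not small perturbations of a raster with $50\%$ overlap.

For real $a$, equation \eqref{drift} says that $a$ is an array with period $\bd$. Whether given periods force an array to be constant is the question behind the theorem of Fine and Wilf \cite{FW}; see \cite{AB,ST} for periodicity theorems in higher dimensions. In one dimension the question can be answered in polynomial time by the orbit counting algorithm of Agol, Hass and Thurston \cite{AHT}. We find that in two dimensions it is PSPACE-complete (Corollary \ref{cor:fw}).

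The closest hardness result that we know is due to Eppstein \cite{E}, who contrasts the iteration of piecewise linear bijections with that of interval exchanges. There the pieces can be chosen freely. Here every translation acts wherever it fits in a single square, and the blocks must cover the object. We use two standard tools, the encoding of Boolean constraints by subset sums \cite{Karp} and the hardness of connectivity for graphs given by circuits \cite{LB}. Equation \eqref{amb} has the form ``row plus column equals symbol'', and torsion in such systems is familiar for partial Latin squares \cite{CW}.

Section \ref{sec:scan} defines the scans and Section \ref{sec:profile} reduces their ambiguities to one variable. Section \ref{sec:prescribe} chooses the row offsets. Sections \ref{sec:finite} and \ref{sec:complexity} derive the two consequences, and Section \ref{sec:con} states what remains open.

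\section{Staggered raster scan}\label{sec:scan}

Let $m=2^K$ with $K\ge 8$, let $\omega=m-1$, and let $\tau$ be a divisor of $\omega$. Write $y=\sum_j y_j2^j$ in binary. A function of the form $\sum_j y_j\gamma_j$ is called \emph{digit-linear}. Choose integer weights $w_0,\dots,w_{K-1}$ and put
\[
\sigma(y)=\sum_{j=0}^{K-1}y_jw_j,\qquad Z=\sigma(m-4)=\sum_{j\ge2}w_j .
\]
We always require
\begin{equation}\label{size}
w_0=-1,\qquad w_1=-3,\qquad Z\ge5,\qquad \tau\ge 2\sum_j|w_j| .
\end{equation}
Thus $\sigma(m-3)=Z-1$, $\sigma(m-2)=Z-3$ and $\sigma(m-1)=Z-4$. The \emph{step of type} $j$ is
\[
\bv_j=\big(-\sigma(m-2^j),\ m-2^j\big),\qquad 0\le j<K .
\]
Note that $\bv_1=(3-Z,m-2)$ and $\bv_0=\bv_1+(1,1)$.

Take a sequence of types $j_0,\dots,j_{q-1}$ that begins with
\begin{equation}\label{types}
1,\ 1,\ 0,\quad 0,\ 1,\ 2,\ \dots,\ K-1
\end{equation}
and for which $n=m+\sum_l(m-2^{j_l})$ is a multiple of $\omega$. Put $\bp_0=(0,0)$ and $\bp_{l+1}=\bp_l+\bv_{j_l}$. For $0\le l\le q$, row $l$ consists of the following positions modulo $n$, where $k\in\IZ$:
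\[
\bp_1+(k\omega,0)\ \ \text{if } l=1,\qquad \bp_2+(\tau+k\omega,0)\ \ \text{if } l=2,\qquad \bp_l+(k\tau,0)\ \ \text{otherwise}.
\]
Finally, add $(1,1)$ to the two positions $\bp_1$ and $\bp_2+(\tau,0)$, and call their blocks $B_1$ and $B_2$. The result is a \emph{staggered raster scan}.

\subsection{The sparse and the dense scheme}

In the \emph{sparse} scheme, $\tau=\omega$ and \eqref{types} is followed by $K-1$ steps of type $1$. Then $n=(2K+2)\omega$, and the scan is a grid with $2K+2$ columns and $2K+3$ rows.

In the \emph{dense} scheme, $K$ is even and $\tau=\omega/3$. Choose $j$ with $K^2\le2^j<2K^2$. To the steps of the sparse scheme append one step of type $j$ and $2(2^j-1)$ steps of type $K-1$. This increases $n$ by $2^j\omega$, and the scan has $O(K^4)$ positions. The horizontal step is less than $m/3$ in all rows but two. All but a fraction $O(1/K)$ of the vertical steps equal $m/2$.

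\subsection{The overlaps}

Before the two moves, the rows cover horizontal strips whose union is $[0,n-1]^2$, and no block crosses the top or bottom boundary. Each moved block vacates its left column and its bottom line. The column is covered by its left neighbor and the line by the row below. So the blocks still cover $\IZ_n^2$.

\begin{lemma}\label{lem:overlaps}
Up to sign, the relative position of two overlapping blocks is one of the following.
\begin{itemize}
\item[(O1)] $(k\tau,0)$, within a row. The case $k=1$ occurs.
\item[(O2)] $\bv_j+(k\tau,0)$, from row $l$ to row $l+1$. Here $j=j_l$ if $l\ge3$, and $j\in\{0,1\}$ if $l\le2$.
\item[(O3)] $(\omega-1,-1)$, from $B_1$ or $B_2$ to its right neighbor.
\item[(O4)] $(2-Z+\tau-\omega,\ m-3)$, from $B_1$ to the left neighbor of $B_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Any two consecutive vertical steps add up to at least $m$, and the first four steps are each at least $m-2$. So rows that are not consecutive do not meet. Within its row, a moved block meets only its right neighbor.

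Since $\bv_0=\bv_1+(1,1)$, the moves change type $1$ into type $0$ below $B_1$ and below $B_2$, and type $0$ into type $1$ above $B_2$. The relative position of $B_1$ and $B_2$ is unchanged.

It remains to compare $B_1$ with the unmoved blocks of row $2$. With the origin at $\bp_1$, the block $B_1$ is $[1,m]^2$. The left neighbor of $B_2$ occupies the columns $[\tau+3-Z-\omega,\ \tau+3-Z]$, which gives (O4). The block before it ends at a negative column. The right neighbor of $B_2$ starts at the column $\tau+3-Z+\omega>m$.
\end{proof}

\begin{rmk}
Row $1$ contains the second difference $(1,1)$, and $2\bp_5-\bp_4-\bp_6=\bv_1-\bv_2=(3,2)$. These two vectors generate $\IZ^2$. In particular the scan lies in no coset of a proper sublattice.
\end{rmk}

\section{Ambiguity profile}\label{sec:profile}

Give the probe pixel $(x,y)$ the label
\[
\ell(x,y)=x+\sigma(y)+2 .
\]
For $y<2^j$ we have $\sigma(y+m-2^j)=\sigma(y)+\sigma(m-2^j)$. Hence the overlaps (O1) and (O2) match pixels whose labels agree modulo $\tau$.

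The overlap (O3) matches $(x+\omega-1,y)$ with $(x,y+1)$ for $x\in\{0,1\}$ and $y\in[0,m-2]$. Modulo $\tau$, their labels are the two ends of the directed \emph{edge}
\begin{equation}\label{edge}
\sigma(y)+1+x\ \longrightarrow\ \sigma(y+1)+2+x ,
\end{equation}
which we regard as joining two integers. By \eqref{size}, all these integers lie in $[Z-3-\tau,\ \tau+3]$. The \emph{carry length} of $y$ is the number of its trailing binary ones. We call it the \emph{level} of the edge \eqref{edge}.

The overlap (O4) matches $(x+\omega-\tau,y)$ with $(x+2-Z,y+m-3)$ for $x\in[Z-2,\tau]$ and $y=0,1,2$. Modulo $\tau$, the three pairs of labels are
\begin{equation}\label{sweep}
(x+2,\,x+3),\qquad (x+1,\,x+1),\qquad (x-1,\,x).
\end{equation}

\begin{prop}\label{prop:nec}
Every solution of \eqref{amb} for a staggered raster scan has
\[
a(x,y)=ex+G(\ell(x,y))+\gamma(y)
\]
with $e\in\IG$, a digit-linear $\gamma$, and a function $G:\IZ\to\IG$ with the following properties. The difference $G(z+\tau)-G(z)$ is constant. The function $G$ is constant on each of $[Z-3-\tau,\,3]$ and $[Z-3,\,\tau+3]$. For some $c\in\IG$, every edge \eqref{edge} satisfies
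\begin{equation}\label{edgeeq}
G(\mathrm{head})-G(\mathrm{tail})=c-\gamma(y+1)+\gamma(y).
\end{equation}
\end{prop}

Since $\gamma$ is digit-linear, the right side of \eqref{edgeeq} depends only on the level $j$. We denote it by $\varepsilon_j$.

\begin{proof}
By (O1), $a(x+\tau,y)-a(x,y)$ is constant. Use this rule to extend $a$ to $\IZ\times[0,m-1]$.

Every type $j$ occurs between two undisturbed rows. Consider $a(\bn+\bv_j)-a(\bn)$ for $\bn\in\IZ\times[0,2^j-1]$. On the overlap of a fixed upper block with any one lower block, it differs from the drift by a constant, so it is constant there. Successive overlaps share a column, and together they cover $[0,\omega]\times[0,2^j-1]$. The function is also $\tau$-periodic in $x$. Hence it is a constant $b_j$. Set $b_K=0$.

Put $F_y(z)=a(z-\sigma(y)-2,\,y)$. We have shown that $F_{y+m-2^j}=F_y+b_j$ for $y<2^j$ and $0\le j\le K$. Comparing the cases $(j,y)$ and $(j+1,y+2^j)$ gives
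\[
F_{y+2^j}=F_y+b_j-b_{j+1},\qquad y<2^j .
\]
Therefore $a(x,y)$ equals $F_0(\ell(x,y))$ plus a digit-linear function of $y$.

By the first and third pairs in \eqref{sweep}, $F_0(z+1)-F_0(z)$ is constant on $[Z,\tau+2]$ and on $[Z-3,\tau-1]$. These intervals meet, so the two constants have a common value $e$. Put $G(z)=F_0(z)-e(z-2)$ and absorb $e\sigma(y)$ into the digit-linear part. Then $G$ is constant on $[Z-3,\tau+3]$. As $G(z+\tau)-G(z)$ is constant, $G$ is also constant on $[Z-3-\tau,3]$.

Finally, (O3) says that $a(x,y+1)-a(x-1,y)$ is constant for $x\in\{0,1\}$ and $y\in[0,m-2]$. This is \eqref{edgeeq}.
\end{proof}

\begin{prop}\label{prop:suf}
Let $G:\IZ\to\IG$ be $\tau$-periodic and vanish on $[Z-3,\tau+3]$. Let $\gamma$ be digit-linear with coefficients in $\IT$ and $\gamma_0=\gamma_1=0$. If \eqref{edgeeq} holds with $c=0$, then $a=G(\ell)+\gamma$ is part of a solution of \eqref{amb}.
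\end{prop}

\begin{proof}
The drift is zero on (O1) and (O3). On (O2) it is $\gamma(m-2^j)$, which equals $\gamma(m-4)$ for $j=0,1$. On (O4) it is also $\gamma(m-4)$, because $G$ vanishes at all labels in \eqref{sweep}. So the drift is zero within each row, and it takes a single value in $\IT$ between any two consecutive rows. We can therefore satisfy \eqref{drift} with block phases that are constant on each row and zero on row $0$.
\end{proof}

\begin{lemma}\label{lem:affine}
For a staggered raster scan, a solution with $a(x,y)=\alpha+ex+e'y$, where $\alpha,e,e'\in\IG$, is inherent.
\end{lemma}

\begin{proof}
Drifts are imaginary, so (O1) gives $e\in\IT$ and then (O3) gives $e'\in\IT$. Write $a=\alpha+\im\br\cdot\bn$. Lift $h$ and the blocks periodically to $\IZ\times[0,n-1]$. Then $h-\im\br\cdot\bn$ is constant on each block. The blocks of row $0$ form an overlapping chain, and every other block meets the row below it. So all the constants agree.
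\end{proof}

\section{Prescribed ambiguities}\label{sec:prescribe}

We now choose the weights so that the edges \eqref{edge} impose equations of our choice. The \emph{data} are:
\begin{itemize}
\item integers $N\ge2$, $V_0\ge0$, $s\ge0$ and $\lambda_1,\dots,\lambda_s\ge1$, with $V=V_0+\sum_i\lambda_i$;
\item a set $P\subset[-V,V]\setminus\{0,V_0\}$;
\item a set $E$ of pairs $\{v,v+D\}\subset[-V,V]$ with $D\in\{1,N,N^2\}$.
\end{itemize}
We assume that $P$ and $E$ are invariant under $v\mapsto V_0-v$. We identify $\eta\in[0,2^s-1]$ with its digit vector, $\eta=\sum_{i=1}^s\eta_i2^{i-1}$, and write $\lambda(\eta)=\sum_i\eta_i\lambda_i$. The notation $\beta(\eta)$ for $\beta\in\IG^s$ has the same meaning.

Let $M=128$. We split the digits of $y$ into five low digits, $J=K-s-5$ middle digits and $s$ top digits:
\[
y=y'+32p+2^{K-s}\eta,\qquad 0\le y'<32,\quad 0\le p<2^J .
\]
The top digits receive the weights $M\lambda_1,\dots,M\lambda_s$.

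\subsection{The low digits}

Put
\[
w_2=M-5,\qquad w_3=w_2+MN-5,\qquad w_4=w_2+w_3+MN^2-5 ,
\]
and let $o_i=\sigma(4i)$ for $0\le i\le7$. Then
\[
o_{i+1}-o_i=MD_i-5,\qquad (D_0,\dots,D_6)=(1,N,1,N^2,1,N,1).
\]
Hence $o_i\equiv-5i \bmod M$ and $o_7=ML-35$, where $L=4+2N+N^2$. Also $0\le o_i\le o_7$ and $o_{7-i}=o_7-o_i$.

The $32$ values of $y$ with given $(p,\eta)$ form a \emph{run}. Its \emph{base} $u$ is the value of $\sigma$ at $y'=0$. We list its edges, writing $z=u+o_i$. For $y'=4i$ and $y'=4i+2$ the edges are loops. For $y'=4i+1$ they are $z+x\to z+x-1$. For $y'=4i+3$ with $i\le6$ they are $z-3+x\to z-3+x+MD_i$. For $y'=31$ they lead from $u+o_7-3+x$ to $u'+2+x$, where $u'$ is the base of the next run, if there is one. Apart from loops, a run therefore has the following parts.
\[
\begin{array}{l|l|l}
\text{part}&\text{points}&\text{points minus $u$, modulo $M$}\\ \hline
\text{entrance}&u+\{2,3\}&2,\ 3\\
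\text{triple } i,\ 0\le i\le7&u+o_i+\{-1,0,1\}&-5i-1,\ -5i,\ -5i+1\\
\text{bond } i,\ 0\le i\le6&u+o_i+\{-3,-2\}+\{0,MD_i\}&-5i-3,\ -5i-2\\
\text{exit}&u+o_7+\{-3,-2\}&-38,\ -37
\end{array}
\]
Different parts use different residues, and together they fill $[-38,3]$. This lets us use one part of a run at a time.

Call $C_v=\{Mv+2,Mv+3\}$ a \emph{cell}. We use three kinds of base.
\begin{itemize}
\item \emph{Idle:} $u \bmod M\in[42,126]$. No part meets a cell. The entrances of idle runs cover the residues $[44,129]$ and their exits cover $[4,89]$. So every integer outside the cells lies in the entrance or the exit of an idle run.
\item \emph{Pin at $v\in P$:} $u=Mv$ or $u=Mv+5-o_7$. The entrance or the exit, respectively, is $C_v$. No other part meets a cell.
\item \emph{Link along $\{v,v+D_i\}\in E$:} $u=Mv+5-o_i$, where $0\le i\le 6$. Bond $i$ joins $C_v$ to $C_{v+D_i}$. No other part meets a cell.
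\end{itemize}
Put
\[
U=MV_0+5-o_7,\qquad X=M(V+L),\qquad I=[-4X,\ U+4X].
\]
Since $|U|\le X$, we have $[-3X,3X]\subset I\subset[-5X,5X]$. The base $0$ has entrance $C_0$ and the base $U$ has exit $C_{V_0}$. No other part of these two runs meets a cell. Neither base is of the three kinds above, as one sees from the residues ($U\equiv40 \bmod M$) and from $0,V_0\notin P$.

Let $A$ consist of $0$, $U$, all pins, all links, and all idle bases in $I$. Pins and links lie in $[-X,X]$, so $A\subset I$. The map $u\mapsto U-u$ preserves $I$ and the idle residues. It sends a pin at $v$ to a pin at $V_0-v$, and a link along a pair to a link along the reflected pair. Thus $A=U-A$.

\subsection{The middle digits}

Write $u(p)=\sigma(32p)$. We want these numbers to realize $A$ and otherwise to avoid $I$.

\begin{lemma}\label{lem:sums}
Suppose membership in $A$ is decided by a Boolean circuit of size $S$. There is $J_0=O(S+\log X)$ such that, for every $J\ge J_0$, one can compute in time polynomial in $J$ middle weights with sum $U$ and absolute values at most $J2^{O(J_0)}$ for which:
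\begin{itemize}
\item[(i)] the values of $u(p)$ that lie in $I$ are exactly the elements of $A$;
\item[(ii)] $u(p)=0$ only for $p=0$, and $u(p)=U$ only for $p=2^J-1$;
\item[(iii)] $u(p)$ and $u(p+1)$ are never both in $I$;
\item[(iv)] for each $j<J$, some $p$ of carry length $j$ has $u(p),u(p+1)\notin I$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $b$ be least with $2^b>10X$, and encode integers by $b$ bits as $\hat u=-5X+\sum_{i<b}2^i\xi_i$. Take a circuit of NAND gates that accepts exactly the codes of $A\setminus\{U\}$. For a gate with input bits $g',g''$ and output bit $g$, introduce a further bit $r$ and the equation
\[
g'+g''+2g-r-2=0 .
\]
It holds exactly when $g$ is the correct output and $r$ takes one determined value. Add the equation saying that the circuit accepts. We obtain affine equations $Q_k(\xi)=0$ in $d=O(S+b)$ bits, with $|Q_k|\le3$ on $\{0,1\}^d$. Put
\[
\Phi(\xi)=\hat u(\xi)+2^{b+1}\sum_{k\ge0}4^kQ_k(\xi).
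\]
If some $Q_k(\xi)\ne0$, the sum is nonzero, as one sees modulo $4^{k+1}$ for the least such $k$. Then $|\Phi(\xi)|\ge2^b>5X$. So $\Phi$ takes each value in $A\setminus\{U\}$ exactly once, and takes no other value in $I$. Complement those bits that equal $1$ at the zero of $\Phi$. In the new bits, $\Phi=\sum_{i=1}^dc_i\xi_i$ has no constant term.

Let $H=1+5X+\sum_i|c_i|$ and $J_0=d+3$. In order of increasing position, the middle weights are
\[
H,\ c_1,\dots,c_d,\ H,\dots,H,\ w_* ,
\]
where $w_*$ makes the total equal to $U$.

If $p<2^{J-1}$ uses a digit of weight $H$, then $u(p)>5X$. So on this half of the range, $u(p)\in I$ forces $p$ to be even, and the values in $I$ are those of $A\setminus\{U\}$, each taken once. On the other half, $u(p)=U-u(2^J-1-p)$. There $u(p)\in I$ forces $p$ to be odd, and the values in $I$ are those of $A\setminus\{0\}$, each taken once. In particular both $u(2^{J-1}-1)$ and $u(2^{J-1})$ lie outside $I$. This proves (i)--(iii), and (iv) for $j=J-1$.

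The digits $0$ and $J-2$ of $p$ have weight $H$. So (iv) holds with $p=2^{J-2}-1$ for $j=J-2$, and with $p=2^{J-2}+2^j-1$ for $j<J-2$.
\end{proof}

All weights are now fixed, and $Z=o_7+U+M\sum_i\lambda_i=MV+5$. We have $\sum_j|w_j|\le K^2 2^{O(J_0)}$, while $\tau\ge(2^K-1)/3$ in both schemes. Hence \eqref{size} holds for all $K$ beyond a constant multiple of $J_0+s$.

\subsection{The ambiguity group}

\begin{thm}\label{thm:main}
For any data as above and every sufficiently large even $K$, there is a staggered raster scan $\cT$, sparse or dense as desired, with the following property. The group $\Amb(\cT)$ is isomorphic to the group of triples $(\phi_0,\phi_1,\beta)$, where $\beta\in\IT^s$ and each $\phi=\phi_x:\IZ\to\IG$ vanishes outside $[1,V-1]$ and satisfies
\begin{align}
\phi(v+\lambda(\eta))&=0,&&v\in P,\quad 0\le\eta<2^s,\label{pin}\\
\phi(v+\lambda(\eta))&=\phi(v'+\lambda(\eta)),&&\{v,v'\}\in E,\quad 0\le\eta<2^s,\label{link}\\
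\phi(\lambda(\eta+1))+\beta(\eta+1)&=\phi(V_0+\lambda(\eta))+\beta(\eta),&&0\le\eta<2^s-1.\label{top}
\end{align}
A triple corresponds to the class of
\begin{equation}\label{normal}
a(x,y)=G(\ell(x,y))+\beta(\eta).
\end{equation}
Here $\eta$ is the top part of $y$, and $G$ is the $\tau$-periodic function with $G(Mv+2+x)=\phi_x(v)$ for $0<v<V$, $x\in\{0,1\}$, and $G=0$ elsewhere in $[0,\tau-1]$.

If $P$ and $E$ are given by circuits of total size $S$, such a scan with $K=O(S+s+\log(V+N))$ can be computed in polynomial time.
\end{thm}

\begin{proof}
Membership in $A$ is decided by a bounded number of additions, comparisons and calls to the circuits for $P$ and $E$. So the last statement follows from Lemma \ref{lem:sums}.

The run $(p,\eta)$ has base $u(p)+M\lambda(\eta)$. Call it \emph{far} if $u(p)\notin I$ and \emph{near} otherwise. All its points lie in $[u(p)-3,\ u(p)+X]$. So a far run lies entirely to the left of $0$ or entirely to the right of $Z$. Take any solution of \eqref{amb} and write it as in Proposition \ref{prop:nec}.

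\emph{Step 1: the constants.} The run $(1,0)$ is far by (iii), so $G$ is constant on it. It contains edges of the levels $0,\dots,4$, and hence $\varepsilon_0=\dots=\varepsilon_4=0$.

The bases $64+Mk$ with $-1\le k\le V$ are idle and lie in $I$, so they occur with $\eta=0$ by (i). Their bonds with $i=0$ contain a path of edges of level $2$ from $-67$ to $M(V+1)+61>Z$. Therefore $G$ takes the same value on $[Z-3-\tau,3]$ as on $[Z-3,\tau+3]$. Split this value off as a constant $\alpha$. Then $G$ vanishes on both intervals and is $\tau$-periodic.

Now $G$ vanishes on all far runs, and (iv) gives $\varepsilon_j=0$ for $5\le j<K-s$. So the digit-linear function $\gamma(y)-cy$ vanishes for $y<2^{K-s}$. It therefore equals $\beta(\eta)$ for some $\beta\in\IG^s$, and
\begin{equation}\label{split}
a(x,y)=\alpha+ex+cy+G(\ell(x,y))+\beta(\eta).
\end{equation}
The equations \eqref{edgeeq} now say that $G$ takes equal values at the two ends of every edge of level less than $K-s$, and that
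\begin{equation}\label{topedge}
G(\mathrm{head})+\beta(\eta+1)=G(\mathrm{tail})+\beta(\eta)
\end{equation}
on the other edges.

The drifts on (O1) with $k=1$ and on (O3) are $\tau e$ and $(\omega-1)e-c$. They are imaginary, so $e,c\in\IT$. The drifts on (O2) then show that every sum $\beta_i+\dots+\beta_s$ is imaginary. Hence $\beta\in\IT^s$.

\emph{Step 2: the support of $G$.} Consider a near run $(p,\eta)$. By (iii), its entrance is joined to a far run with the same $\eta$ unless $p=0$. Likewise its exit is joined to a far run with the same $\eta$ unless $p=2^J-1$. Outside these two cases, $G$ therefore vanishes on the entrance and on the exit.

Every point of $[0,Z]$ outside the cells lies in the entrance or exit of an idle run with base in $[-X,X]$. This base occurs with $\eta=0$ and differs from $0$ and $U$. So on $[0,Z]$ the function $G$ is supported in the cells. It also vanishes on $C_0=\{2,3\}$ and $C_V=\{Z-3,Z-2\}$. Thus $G$ has the form stated in the theorem, for two functions $\phi_0,\phi_1$ supported in $[1,V-1]$.

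\emph{Step 3: the remaining equations.} For any $G$ of this form, we list what the edges require. An edge of level less than $K-s$ imposes no condition unless it meets a cell that is part of a near run. By (i) and (ii) there are two ways in which this happens.
\begin{itemize}
\item The edge joins a far run to the cell $C_{v+\lambda(\eta)}$ of a pin. These edges give \eqref{pin}.
\item The edge belongs to the bond of a link that joins two cells. These edges give \eqref{link}.
\end{itemize}
The only other cells in near runs are the entrances for $p=0$ and the exits for $p=2^J-1$. They carry the edges of level at least $K-s$, which lead from $C_{V_0+\lambda(\eta)}$ to $C_{\lambda(\eta+1)}$. For these edges \eqref{topedge} is \eqref{top}. So the edge equations are equivalent to \eqref{pin}--\eqref{top}.

\emph{Step 4: the isomorphism.} By Step 3 and Proposition \ref{prop:suf}, each triple gives a solution \eqref{normal}, and this defines a homomorphism into $\Amb(\cT)$. It is onto by \eqref{split} and Lemma \ref{lem:affine}.

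Suppose that \eqref{normal} is affine. It vanishes at $(0,0)$, $(1,0)$ and $(0,1)$, whose labels are $2$, $3$ and $1$. So it vanishes identically. The line $y=0$ then gives $G=0$, and hence $\beta=0$. The homomorphism is therefore injective.
\end{proof}

\section{Isolated ambiguities}\label{sec:finite}

The first application uses pins and top digits, and no links.

\begin{thm}\label{thm:finite}
Let $\mathbb{A}$ be a finite abelian group and let $r\ge0$. There is a staggered raster scan $\cT$, sparse or dense as desired, with
\[
\Amb(\cT)\cong\IT^r\times\mathbb{A}.
\]
For this scan, every solution of \eqref{local} has $|g|=\rho|f|$ and $|\nu|=\rho^{-1}|\mu|$ for some $\rho>0$.
\end{thm}

\begin{rmk}
Let $r=0$. Then \emph{every} nonvanishing probe and object share their diffraction patterns with $|\mathbb{A}|-1$ further pairs, all inequivalent under the inherent ambiguities. A solution of the linearization of \eqref{local} generates a one-parameter group of solutions of \eqref{amb}, and the image of such a group in $\mathbb{A}$ is trivial. So the linearization has only the inherent solutions, and neither its rank nor a count of degrees of freedom detects the false pairs.
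\end{rmk}

\begin{proof}
Let $s\ge1$ and $Y\subset\{0,1\}^s$. Take $N=2$, $V_0=0$, $E=\emptyset$ and $\lambda_i=4^{i-1}$. Let $\Lambda$ be the set of all $\lambda(\eta)$, and let $\bar\eta$ denote the complementary digit vector. Put
\[
P=\big([-V,V]\setminus(\Lambda-\Lambda)\big)\ \cup\ \big\{\pm(\lambda(\zeta)-\lambda(\bar\zeta)):\zeta\in Y\big\}.
\]
This set is symmetric and does not contain $0$. We determine $P+\Lambda$ within $[0,V]$, using the uniqueness of expansions in base $4$ with digits in $\{-2,-1,0,1\}$.

Let $z\in[0,V]\setminus\Lambda$. If $z\notin\Lambda-\Lambda$, then $z\in P$. Otherwise $z$ has digits in $\{-1,0,1\}$, and one of them is $-1$. Then $z-V$ has a digit $-2$, so $z-V\in P$. Since $0,V\in\Lambda$, we get $z\in P+\Lambda$ in both cases.

Next, $\lambda(\eta)\in P+\Lambda$ holds exactly when $\eta-\eta'=\pm(\zeta-\bar\zeta)$ as vectors, for some $\eta'\in\{0,1\}^s$ and $\zeta\in Y$. Every entry on the right is $\pm1$. So this happens exactly when $\eta\in Y$ or $\bar\eta\in Y$.

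Thus \eqref{pin} says that $\phi$ vanishes off $\Lambda$, and at $\lambda(\zeta)$ and $\lambda(\bar\zeta)$ for $\zeta\in Y$. As $\phi(0)=0$, equation \eqref{top} says that $\phi(\lambda(\eta))=-\beta(\eta)$ for all $\eta$. The condition $\phi(V)=0$ becomes $\sum_i\beta_i=0$, and then $\beta(\bar\zeta)=-\beta(\zeta)$. By Theorem \ref{thm:main},
\[
\Amb(\cT)\cong\Big\{\beta\in\IT^s:\ \sum_i\beta_i=0,\quad \beta(\zeta)=0\ \text{for all }\zeta\in Y\Big\}.
\]
All the representatives \eqref{normal} are imaginary, which proves the statement about moduli.

It remains to choose $Y$. For each cyclic factor $\IZ/k\IZ$ of $\mathbb{A}$, take $k+1$ new coordinates $\beta',\beta'_1,\dots,\beta'_k$ with the relations
\[
\beta'+\beta'_i=0\quad(1\le i\le k),\qquad \beta'_1+\dots+\beta'_k=0 .
\]
Their solutions form a cyclic group of order $k$. Add $r+1$ coordinates that appear in no relation from $Y$. The last one is determined by $\sum_i\beta_i=0$, and the other $r$ are free.
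\end{proof}

\section{Complexity of the cure}\label{sec:complexity}

The second application uses links and no top digits.

\begin{prop}\label{prop:graph}
Let $\Gamma$ be an undirected graph on $[0,2^b-1]$, $b\ge1$, whose adjacency relation is given by a circuit of size $S$. Let $k$ be its number of components. In polynomial time one can compute a staggered raster scan $\cT$, sparse or dense as desired, with $\log m=O(S+b)$ and
\[
\Amb(\cT)\cong\IG^{4(k-1)} .
\]
If $k>1$, then \eqref{amb} has a solution in which $a$ is real and nonconstant and all block phases vanish.
\end{prop}

\begin{proof}
Let $N=2^b$. Define a graph $\Gamma'$ on the triples $(z,z',\iota)\in[0,N-1]^2\times\{0,1\}$ as follows. Join $(z,z',0)$ to $(z,z'+1,0)$, and $(z,z',1)$ to $(z+1,z',1)$, whenever both are vertices. Join $(z,z',0)$ to $(z,z',1)$ if $z$ and $z'$ are equal or adjacent in $\Gamma$. For each $z$, the triples $(z,\cdot,0)$ and $(\cdot,z,1)$ together form a connected set. Contracting these sets gives $\Gamma$, so $\Gamma'$ has $k$ components.

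Number the triple $(z,z',\iota)$ by $1+z+Nz'+N^2\iota$. The vertices then fill $[1,2N^2]$ and the edges have lengths $1$, $N$ and $N^2$. Take $s=0$, $V_0=4N^2+1$ and $P=\{1,V_0-1\}$. Let $E$ consist of the edges of $\Gamma'$ and their images under $v\mapsto V_0-v$.

By Theorem \ref{thm:main}, each of $\phi_0,\phi_1$ is an arbitrary function on two disjoint copies of $\Gamma'$ that is constant on components and vanishes on one given component of each copy. This gives the stated group. For the last statement, take $\phi_0$ real and nonzero, and $\phi_1=0$.
\end{proof}

We use the exponential time hypothesis in the form given by the sparsification lemma \cite{IPZ}: there are $C,\delta_0>0$ such that the satisfiability of 3-CNF formulas with $b$ variables and at most $Cb$ clauses cannot be decided in time $O(2^{\delta_0b})$.

\begin{thm}\label{thm:pspace}
Consider the problem of deciding whether a scan is complete, given $n$, $m$ and the list $\cT$ in binary.

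{\bf (I).} The problem is PSPACE-complete. It remains so for sparse staggered raster scans, and for dense ones.

{\bf (II).} It can be solved in time polynomial in $m$ and $|\cT|$. Under the exponential time hypothesis, there is $\delta>0$ such that it cannot be solved in time $m^\delta$ times a polynomial in the length of the input, even for either of these two classes.
\end{thm}

\begin{proof}
\emph{Lower bounds.} By Proposition \ref{prop:graph}, the scan is complete exactly when $\Gamma$ is connected. Connectivity of a graph given by a circuit is PSPACE-hard (cf.\ \cite{LB}), and we recall the argument.

Fix a deterministic machine that halts in polynomial space, and an input. Encode a configuration, together with a step counter long enough for the whole computation, as a nonzero $b$-bit number. Map $0$ and the accepting configurations to $0$. Map each non-halting configuration whose counter is not exhausted to its successor. Map every other number to the initial configuration. Let $\Gamma$ join each number to its image. Every orbit reaches $0$ or the initial configuration, so $\Gamma$ is connected if the input is accepted. Otherwise, the numbers whose orbits reach $0$ form a component that misses the initial configuration.

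For (II), take a 3-CNF formula with $b$ variables and at most $Cb$ clauses, and first check that the assignment $0$ does not satisfy it. Let $\Gamma$ join $0$ to every other assignment that does not satisfy it. Then $\Gamma$ is connected exactly when the formula is unsatisfiable. Here $S=O(b)$, so $m=2^{O(b)}$, and the scan has a description of length polynomial in $b$. A sufficiently small $\delta$ would contradict the hypothesis.

\emph{Upper bounds.} Let $\cT$ be any scan. Form the bipartite multigraph on the probe pixels and the object pixels with one edge from $\bn$ to $\bn+\bt$ for each $\bn\in\cM$ and $\bt\in\cT$. Give this edge the $\bt$-th unit vector of $\IZ^{\cT}$ as its value, with the opposite sign when it is traversed backwards.

Every component contains a probe pixel. If there are several components, the indicator function of one of them is a non-inherent solution with $\theta=0$. So assume that the graph is connected. Let $\cL\subset\IZ^{\cT}$ be the group generated by the sums along closed walks. For each vertex $z$, let $\xi(z)$ be the sum along some walk from the probe pixel $(0,0)$ to $z$. The solutions of \eqref{amb} are the functions $z\mapsto\alpha+\im\theta\cdot\xi(z)$, where $\alpha\in\IG$ and $\theta\in(\IR/2\pi\IZ)^{\cT}$ annihilates $\cL$. An integer vector is annihilated by all such $\theta$ exactly when it lies in $\cL$. Hence $\cT$ is complete if and only if
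\begin{equation}\label{test}
\xi(z+\be_i)-\xi(z)-\xi(\be_i)\in\cL,\qquad i=1,2,
\end{equation}
for all pairs $z,z+\be_i$ in $\cM$ and all such pairs in $[0,n-1]^2$. In the last term, $\be_1=(1,0)$ and $\be_2=(0,1)$ are probe pixels.

The closed walks determined by a spanning tree generate $\cL$. Membership in a lattice given by generators can be tested in polynomial time \cite{KB}. Since $n^2\le m^2|\cT|$, this proves the upper bound in (II).

For (I), note that these closed walks have length at most $W=2(m^2+n^2)$, so their sums lie in $[-W,W]^{\cT}$. Whether some walk of length at most $W$ has given ends and a given sum can be decided by guessing the walk one step at a time. This takes polynomial space, and Savitch's theorem $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{Sav} makes it deterministic. In polynomial space we can thus test connectivity, find each $\xi(z)$, and run through a generating set of $\cL$.

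Keep a generator only if it is not in the lattice spanned by those already kept. Each kept generator raises the rank or at least halves the covolume. The covolume always lies between $1$ and $(|\cT|W)^{|\cT|}$, by Hadamard's inequality. So only polynomially many generators are kept, and the conditions \eqref{test} can be checked one at a time in polynomial space.
\end{proof}

A vector $\bd$ is a \emph{period} of an array $a$ on $\cM$ if $a(\bn+\bd)=a(\bn)$ whenever both pixels lie in $\cM$.

\begin{cor}\label{cor:fw}
Given $m$ and a list of vectors of $\IZ^2$ in binary, it is PSPACE-complete to decide whether every $m\times m$ array with these periods is constant.
\end{cor}

\begin{proof}
The question is whether the graph on $\cM$ joining $\bn$ to $\bn+\bd$, for $\bd$ in the list, is connected. This is in PSPACE by Savitch's theorem. For hardness, list the relative positions of the overlapping blocks in Proposition \ref{prop:graph}. By \eqref{drift}, the real arrays with these periods are the real solutions with zero block phases. All of them are constant exactly when $\Gamma$ is connected.
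\end{proof}

\section{Conclusions}\label{sec:con}

Breaking the periodicity of a scan removes the raster grid pathology, but it need not give uniqueness, even when the overlap is large in almost all rows. For nonvanishing probes and objects, the ambiguities left by \eqref{local} can form any finite abelian group, and they can encode any computation in polynomial space. Unless $\mathrm{P}=\mathrm{PSPACE}$, the criterion of \cite{F} cannot be extended to a necessary and sufficient test for all scans that runs in time polynomial in the binary description of the scan.

Our examples have very large probes and a few very thin overlaps. We do not know the smallest probe that admits an isolated ambiguity. We also do not know whether either result persists when every pair of adjacent blocks is required to overlap by a fixed fraction below one half.

\end{document}
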